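# Sharp Local Order and Iteration Bounds for a Nonsmooth Levenberg–Marquardt-Type Method for Stochastic Linear Complementarity Problems with Finitely Many Elements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Du and Wang proposed a Levenberg–Marquardt-type method, based on the $p$-norm Fischer–Burmeister function, for stochastic linear complementarity problems with $m$ scenarios, and stated that it converges quadratically. We determine its worst-case local behavior for equally likely scenarios with bounded matrices. Near a regular solution, it reaches residual $\varepsilon$ within $O(m^2\ln m)+\ln\ln(1/\varepsilon)/\ln\min\{p,2\}$ iterations. Each term is attained by a strongly monotone problem in one variable. For $1<p<2$, the quadratic convergence statement is false: at every nonzero nondegenerate solution, the order is exactly $p$ for a set of starting points of density one. Under a conditioning assumption and a nonresonance condition on the line search, the method also stalls for $\Omega(m^2)$ iterations when started with exact slacks at any fixed positive feasible nonsolution. The nonresonance condition cannot be dropped. Rescaling the scenario equations removes $m$ from the local bound, but does not raise the order.

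**Keywords:** stochastic linear complementarity problems; Levenberg–Marquardt-type method; generalized Fischer–Burmeister function; convergence order; lower bounds

## 1. Introduction

Let $\{\omega_1,\dots,\omega_m\}$, $m\ge2$, be a sample space whose elements, called scenarios, are equally likely. Given $M(\omega_i)\in\mathbb R^{n\times n}$ and $q(\omega_i)\in\mathbb R^n$, the stochastic linear complementarity problem asks for $x\in\mathbb R^n$ with

$$x\ge0,\quad M(\omega_i)x+q(\omega_i)\ge0,\quad x^T[M(\omega_i)x+q(\omega_i)]=0,\qquad i=1,\dots,m.\tag{1}$$

Write $\bar M$ and $\bar q$ for the means of the data, and put $w(x)=\bar Mx+\bar q$.

The standard models for (1) are the expected value model [1] and expected residual minimization [2]. In [3], Zhou and Caccetta treated (1) directly by a feasible semismooth Newton method. In [4], Ma gave a Gauss–Newton method. In [5], Liu, Du and Wang combined this approach with the least squares formulation of Kanzow and Petra [6] and with the function $\phi_p(a,b)=\|(a,b)\|_p-a-b$, $p>1$, studied by Chen and Pan [7].

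To state their reformulation, stack the scenario data into $A\in\mathbb R^{mn\times n}$ and $\hat q\in\mathbb R^{mn}$. For $\lambda\in(0,1)$ and $z=(x,y)$, put

$$\Phi(x)=\begin{pmatrix}\big(\lambda\phi_p(x_j,w_j(x))\big)_{j\le n}\\ \big((1-\lambda)(x_j)_+(w_j(x))_+\big)_{j\le n}\end{pmatrix},\qquad r(z)=Ax+\hat q-y,\qquad F(z)=\begin{pmatrix}\Phi(x)\\ r(z)\end{pmatrix}.$$

The second block of $\Phi$ is the gap term of [6]. Problem (1) is equivalent to $F(z)=0$ on $Z=\mathbb R_+^{(m+1)n}$. As in the scheme of Kanzow, Yamashita and Fukushima [8], the method of [5] tries a projected Levenberg–Marquardt (LM) step and falls back on a projected gradient step.

Theorem 2 of [5] asserts Q-quadratic convergence at an R-regular solution, with no restriction on $p$. It does not quantify the effect of $m$, although the refinery problem in [5] has up to 3465 scenarios.

Several earlier results bear on these two points. In [9], Qi and Sun showed that a lower order of semismoothness gives a lower guaranteed order for Newton's method. In [10], Ahookhosh et al. gave guarantees of this kind for LM methods with Hölder continuous Jacobians. The local estimate in Theorem 1(a) below follows the same pattern. In [11], Behling et al. proved linear convergence of the projected LM method under a constrained error bound. In [12], Marumo, Okuno and Takeda observed numerically that the method of [8] can slow down abruptly, and attributed this partly to its gradient steps. We know of no earlier matching lower bounds in $p$ or $m$ for the reformulations of (1).

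The purpose of this paper is to give such bounds. Put

$$s=\min\{p,2\},\qquad a_p=\max\Big\{\frac32,\ \frac1{2(s-1)}\Big\}.$$

For bounded scenario matrices, we prove the following.

- Near a regular solution, $O(m^2\ln m)+\ln\ln(1/\varepsilon)/\ln s$ iterations suffice (Theorem 1). Neither term can be improved (Theorem 4 and Proposition 3).
- Near such a solution, the LM step is accepted once $\|F\|\le cm^{-a_p}$. This exponent is optimal for every $p$ (Proposition 4).
- For $1<p<2$, the order is exactly $p$ at every nonzero nondegenerate solution, for a set of starting points of density one (Theorem 2). This disproves Theorem 2 of [5] in that range.
- Under the conditioning and nonresonance assumptions (9) and (10), the method stalls for $\Omega(m^2)$ iterations from any fixed positive feasible nonsolution with exact slacks (Theorem 3).

Resonance has a real effect. Take the line search parameters of [5] and $m$ copies of the problem $0\le x\perp x-1\ge0$, and start slightly above the solution with exact slacks. Reaching residual $m^{-1/2}$ takes $\Theta(m\ln m)$ iterations when $m=2^l$, but $\Theta(m^2\ln m)$ when $m=3\cdot2^l$.

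Section 2 collects properties of $\Phi$. Section 3 states the method and proves the general bounds. Section 4 gives the examples, and Section 5 concludes.

## 2. Preliminaries

Norms are Euclidean, and $t_\pm=\max\{\pm t,0\}$. Put

$$\Psi=\tfrac12\|\Phi\|^2,\qquad\theta=\tfrac12\|F\|^2,\qquad S=A^TA=\sum_iM(\omega_i)^TM(\omega_i).$$

The set $\partial_C\Phi(x)$ consists of the matrices $V$ whose rows are Clarke generalized gradients of the components of $\Phi$. The elements of $\partial_CF(z)$ are

$$H=\begin{pmatrix}V&0\\A&-I\end{pmatrix}.$$

The function $\theta$ is continuously differentiable, with $\nabla\theta=H^TF$ [5,6].

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$, $p$, $\lambda$ and the parameters of the method. They do not depend on $m$ unless the problem is said to be fixed. We write $f\asymp g$ if $cg\le f\le Cg$.

**Definition 1.** Let $\Phi(x^*)=0$ and $\alpha=\{j:x_j^*>0\}$.

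(a) We call $x^*$ *regular* if every $V\in\partial_C\Phi(x^*)$ has full column rank.

(b) We call $x^*$ *nondegenerate* if $x^*+w(x^*)>0$ and $\bar M_{\alpha\alpha}$ is nonsingular (or empty).

R-regular solutions are regular ([5], Proposition 5). Nondegenerate solutions are regular by Proposition 2 below. Near a zero $x^*$ of $\Phi$, we write

$$h=x-x^*,\qquad\rho=\Phi(x)-Vh,\qquad V\in\partial_C\Phi(x).$$

**Proposition 1.**

*(a) As $h\to0$, we have $\|\rho\|=O(\|h\|^s)$, and the last $n$ entries of $\rho$ are $O(\|h\|^2)$.*

*(b) For $x,x'\ge0$ in a bounded set,*
$$\Psi(x')-\Psi(x)-\nabla\Psi(x)^T(x'-x)\le C\|x'-x\|^2+C\|w(x)_-\|^{2-s}\|x'-x\|^s.$$

*(c) The gradient $\nabla\Psi$ is Lipschitz on each compact convex subset of the open orthant, uniformly for bounded $\bar M,\bar q$.*

**Proof of Proposition 1.** The function $\phi_p$ is convex, Lipschitz and positively homogeneous. Away from the origin, its gradient is locally Hölder with exponent $s-1$. Let $u=(a,b)=(x_j,w_j(x))$, and define $u^*$ and $u'$ likewise.

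(a) If $u^*\ne0$, the Hölder property bounds the remainder of $\phi_p$. If $u^*=0$, this remainder vanishes by Euler's identity. Near $u^*$, the remainder of $a_+b_+$ equals $-(a_+-a^*)(b_+-b^*)$ for every generalized gradient.

(b) The function $(a_+b_+)^2$ has a locally Lipschitz gradient. For $\frac12\phi_p^2$, the case $u=0$ is immediate. Otherwise its first-order Taylor remainder is

$$\tfrac12(\phi_p(u')-\phi_p(u))^2+\phi_p(u)R,\qquad R=\phi_p(u')-\phi_p(u)-\nabla\phi_p(u)^T(u'-u).$$

The properties above give $0\le R\le C\|u\|^{1-s}\|u'-u\|^s$. If $b\ge0$, then $\phi_p(u)\le0$. If $b<0$, then $\phi_p(u)\le2b_-$ and $\|u\|\ge b_-$. Both cases give the claimed bound.

(c) For $a$ in a compact subset of $(0,\infty)$ and bounded $b\ne0$, we have $\phi_p=O(|b|)$ and $\nabla^2\phi_p=O(1+|b|^{p-2})$. So $\phi_p^2$ has a bounded Hessian off the line $b=0$. Its gradient is continuous across that line. □

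For a nondegenerate $x^*$, define

$$(\xi_j,\tau_j)=(w_j(x),x_j^*)\quad(j\in\alpha),\qquad(\xi_j,\tau_j)=(x_j,w_j(x^*))\quad(j\notin\alpha).$$

Then $\tau>0$ and $\xi=Bh$ for a nonsingular matrix $B$, with rows $B_j$.

**Proposition 2.** *Let $x^*$ be nondegenerate and $j\le n$. As $h\to0$,*

$$\rho_j=-\lambda(1-1/p)\,\tau_j^{1-p}|\xi_j|^p+O(\|h\|^{p+1}).\tag{2}$$

*Rows $j$ and $n+j$ of $V$ are $-\lambda B_j+o(1)$ and $(1-\lambda)\chi_j\tau_jB_j+o(1)$. Here $\chi_j\in[0,1]$, with $\chi_j=1$ if $\xi_j>0$ and $\chi_j=0$ if $\xi_j<0$.*

**Proof of Proposition 2.** Up to order, the pair $(x_j,w_j(x))$ is $(a,b)$ with $a=\tau_j+O(\|h\|)$ and $b=\xi_j$. We have

$$\phi_p=-b+\frac{|b|^p}{pa^{p-1}}+O(|b|^{2p}),\qquad\partial_a\phi_p=O(|b|^p),\qquad\partial_b\phi_p=-1+\frac{\operatorname{sgn}(b)|b|^{p-1}}{\|(a,b)\|_p^{p-1}}.$$

These formulas give (2) and row $j$. Differentiating $ab_+$ gives row $n+j$. □

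By (2), $\Phi$ is not strongly semismooth at $x^*$ when $p<2$. This is where the proof of Theorem 2 in [5] fails.

## 3. The Feasible Nonsmooth Levenberg–Marquardt-Type Method and Its Complexity Analysis

Let $P$ be the projection onto $Z$. We state the method of [5] with tolerance zero.

**Method 1.** Fix $\sigma\in(0,\frac12)$, $\beta,\gamma\in(0,1)$ and $z_0\in Z$. At $z=z_k$, proceed as follows.

*Step 1.* Stop if $F(z)=0$.

*Step 2.* Take any $H\in\partial_CF(z)$, put $\nu=\|F(z)\|$, and solve $(H^TH+\nu I)d=-H^TF(z)$.

*Step 3.* If $\|F(P(z+d))\|\le\gamma\|F(z)\|$, accept the LM step: $z_{k+1}=P(z+d)$.

*Step 4.* Otherwise put $z_{k+1}=z+\Delta$, where $\Delta=P(z-t\nabla\theta(z))-z$ and $t$ is the largest of $1,\beta,\beta^2,\dots$ satisfying

$$\theta(z+\Delta)\le\theta(z)+\sigma\nabla\theta(z)^T\Delta.\tag{3}$$

We first record some elementary facts. The direction $d$ minimizes $\|F+Hd\|^2+\nu\|d\|^2$. Minimizing over $d_y$ gives

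$$d_y=\frac{r+Ad_x}{1+\nu},\qquad d_x=\arg\min_v\Big\{\|\Phi+Vv\|^2+\frac{\nu}{1+\nu}\|r+Av\|^2+\nu\|v\|^2\Big\}.\tag{4}$$

In particular, $r(z+d)=\nu d_y$. Comparison with $d=0$ gives $\|d\|^2\le\|F\|$ and $\|r(z+d)\|\le\|F\|$.

The projection inequality gives $-\nabla\theta^T\Delta\ge\|\Delta\|^2/t$. Hence any $t\le1$ satisfying (3) has

$$\|\Delta\|^2\le\frac t\sigma\big(\theta(z)-\theta(z+\Delta)\big).\tag{5}$$

Finally, $A(x'-x)=r(z')-r(z)+y'-y$ for any two points. So if $S\succeq\kappa mI$ with $\kappa>0$ fixed, then for the same $t$,

$$\|d_x\|\le Cm^{-1/2}(\|F\|+\|F\|^{1/2}),\qquad\|\Delta_x\|\le Cm^{-1/2}\|F\|.\tag{6}$$

When $x^*$ solves (1), we write $z^*=(x^*,Ax^*+\hat q)$.

**Theorem 1.** *Fix $\bar M$, $\bar q$, a regular $x^*$ and $K>0$. There are $\delta,\delta',c,C>0$ such that the following holds for every problem (1) that has these means, is solved by $x^*$ and satisfies $S\preceq KmI$. Let*
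$$U=\{z\in Z:\|x-x^*\|\le\delta,\ \|F(z)\|\le\delta'\}.$$

*(a) For $z\in U$ with $F(z)\neq0$,*
$$\|F(P(z+d))\|\le C\big(m^{1/2}\|F(z)\|^s+m^{3/2}\|F(z)\|^2\big).$$
*In particular, the LM step is accepted if $\|F(z)\|\le cm^{-a_p}$.*

*(b) For $z_0\in U$ and $0<\varepsilon<1/3$, Method 1 reaches $\|F\|\le\varepsilon$ within*
$$Cm^2\ln m+\frac{\ln\ln(1/\varepsilon)}{\ln s}$$
*iterations.*

**Proof of Theorem 1.** By regularity, upper semicontinuity of $\partial_C\Phi$ and Proposition 1(a), we can choose $\delta$ so that, for $\|h\|\le2\delta$,

$$\|Vv\|\ge c\|v\|\ \text{ for all }v,\qquad\|\Phi\|\asymp\|h\|,\qquad\|\rho\|\le\min\{\tfrac12\|\Phi\|,\,C\|\Phi\|^s\}.$$

A step from $U$ has length $O(\sqrt{\delta'})$ and does not increase $\|F\|$. For small $\delta'$, the new point therefore has $\|h\|\le2\delta$, and then $\|h\|\le C\delta'\le\delta$. Thus $U$ is invariant.

The block form of $H$ gives, for all $v=(v_x,v_y)$,

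$$\|v_x\|\le C\|Hv\|,\qquad\|v\|\le C\sqrt m\,\|Hv\|.\tag{7}$$

Put $e=z-z^*$. Since $F=He+(\rho,0)$, we obtain $\|e\|\le C\sqrt m\|F\|$ and $\nabla\theta^Te\ge\frac12\|F\|^2$.

(a) We have $(H^TH+\nu I)(e+d)=\nu e-H^T(\rho,0)$. Also $\|H(H^TH+\nu I)^{-1}H^T\|\le1$, and (7) gives $\|H(H^TH+\nu I)^{-1}\|\le C\sqrt m$. Hence

$$\|H(e+d)\|\le C(\|F\|^s+m\|F\|^2).$$

Projection increases neither the error in $x$ nor the error in $y$. So

$$\|F(P(z+d))\|\le C\sqrt m\,\|e_x+d_x\|+\|e_y+d_y\|,$$

and (7) proves (a).

(b) Let $t\le1$. The inequality $(z-t\nabla\theta-(z+\Delta))^T(z^*-z-\Delta)\le0$ implies

$$\nabla\theta^Te\le\|\Delta\|(\|e\|/t+\|\nabla\theta\|).$$

Since $\|\nabla\theta\|\le C\sqrt m\|F\|$, it follows that

$$\|F\|\le C\sqrt m\,\|\Delta\|/t.\tag{8}$$

The vector $w(x)$ is the average of the $m$ blocks of $r+y$, and $y\ge0$. Therefore $\|w(x)_-\|\le\|r\|/\sqrt m\le C\|\Delta\|/t$. For $t\le1/m$, the trial value of $x$ stays in a bounded set, and Proposition 1(b) gives

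$$\theta(z+\Delta)-\theta(z)-\nabla\theta^T\Delta\le C(mt+t^{s-1})\|\Delta\|^2/t.$$

Thus every $t\le c/m$ satisfies (3), and the selected step is at least $\beta c/m$. By (5) and (8), a gradient step multiplies $\theta$ by at most $1-c/m^2$. An accepted LM step does so too.

Put $R=(C'm^{3/2})^{1/(s-1)}$ with $C'$ large. After $O(m^2\ln m)$ iterations, $R\|F\|\le1/3$. From then on, (a) shows that all LM steps are accepted and that $R\|F(z_{k+1})\|\le(R\|F(z_k)\|)^s$. This proves (b). □

Next we show that order $p$ is the typical behavior when $p<2$.

**Theorem 2.** *Let $1<p<2$, and fix a problem (1) with a nondegenerate solution $x^*\ne0$. There is a set of starting points, whose relative volume in $\{z\in Z:\|z-z^*\|\le\delta\}$ tends to one as $\delta\to0$, from which Method 1 converges to $z^*$ with*

$$0<\liminf_{k\to\infty}\frac{\|z_{k+1}-z^*\|}{\|z_k-z^*\|^p}\le\limsup_{k\to\infty}\frac{\|z_{k+1}-z^*\|}{\|z_k-z^*\|^p}<\infty.$$

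*In particular, these sequences converge neither Q-quadratically nor R-quadratically.*

**Proof of Theorem 2.** By Theorem 1(a), all LM steps near $z^*$ are accepted. Put $\epsilon=\|z-z^*\|$, and mark the next iterate by $+$. From (4),

$$(V^TV+O(\epsilon))(h+d_x)=-V^T\rho+O(\epsilon^2).$$

Propositions 1(a) and 2 now give

$$B(h+d_x)=-\pi+o(\epsilon^p),\qquad\pi_j=\frac{\lambda^2(1-1/p)\tau_j^{1-p}}{\lambda^2+(1-\lambda)^2\chi_j^2\tau_j^2}\,|\xi_j|^p.$$

Let $\bar\alpha$ be the complement of $\alpha$. Projection leaves the coordinates in $\alpha$ unchanged and raises those in $\bar\alpha$ by $\pi_{\bar\alpha}+o(\epsilon^p)$. Hence

$$\xi_\alpha^+=G+o(\epsilon^p),\qquad\xi_{\bar\alpha}^+=o(\epsilon^p),\qquad G:=-\pi_\alpha+\bar M_{\alpha\bar\alpha}\pi_{\bar\alpha}.$$

Since $r(z+d)=\nu d_y=O(\epsilon^2)$, we also have $\epsilon^+\le C\|\xi\|^p+o(\epsilon^p)$.

As $\pi_j\asymp|\xi_j|^p$, we can fix $c_0\in(0,1]$ such that $\|G\|\ge c\|\xi_\alpha\|^p$ whenever $\|\xi_{\bar\alpha}\|\le c_0\|\xi_\alpha\|$. Define

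$$\mathcal K_\vartheta=\{z\in Z:\ \|\xi_{\bar\alpha}\|\le c_0\|\xi_\alpha\|,\ \ \|\xi_\alpha\|\ge\vartheta\epsilon>0\}.$$

There are $c_1,C_1$ independent of $\vartheta$ such that each $z\in\mathcal K_\vartheta$ close enough to $z^*$ satisfies

$$\|\xi_\alpha^+\|\ge c_1\|\xi_\alpha\|^p,\qquad\epsilon^+\le C_1\|\xi_\alpha\|^p,\qquad\|\xi_{\bar\alpha}^+\|\le c_0\|\xi_\alpha^+\|.$$

So for $\vartheta\le c_1/C_1$, the part of $\mathcal K_\vartheta$ in a small ball around $z^*$ is invariant, and $\epsilon^+\asymp\epsilon^p$ there.

It remains to enter this set. Where no $\xi_j$ vanishes, $G$ is a positively homogeneous function of $\xi$ of degree $p$. Choose $j\in\alpha$. On each open orthant, $G_j$ is strictly monotone in $\xi_j$, so $G\ne0$ for almost every direction of $z_0-z^*$.

Given $\vartheta'>0$, every sufficiently close $z_0$ with $\|G\|\ge\vartheta'\epsilon^p$ has $z_1\in\mathcal K_\vartheta$, for some $\vartheta$ depending only on $\vartheta'$. Near $z^*$, the set $Z$ is a cone with nonempty interior. The fraction of its directions with $\|G\|<\vartheta'\epsilon^p$ tends to zero with $\vartheta'$. This proves the density statement. □

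The hypotheses of Theorem 2 hold, for instance, at the solution $(0,1,1)$ of Example 2 in [5].

We turn to lower bounds in $m$. For fixed $\kappa,K,\eta>0$, consider the conditions

$$\kappa mI\preceq S\preceq KmI,\qquad\|\bar q\|\le K,\tag{9}$$

$$|1-\beta^l\Lambda|\ge\eta\quad\text{for every eigenvalue }\Lambda\text{ of }S\text{ and every integer }l\ge0.\tag{10}$$

Since $S\succeq m\bar M^T\bar M$, condition (9) bounds $\bar M$. It holds whenever the scenario data and $\bar M^{-1}$ are bounded.

We call (10) *nonresonance*. Suppose that $S/m$ tends to a positive definite matrix. Then (10) can fail only when $\ln m$ is within $O(\eta)+o(1)$ of one of $n$ residues modulo $\ln(1/\beta)$. The exceptional $m$ have upper logarithmic density $O(\eta)$.

The next lemma shows that the $x$-part of the gradient never becomes small enough to permit a long step. This resembles the zigzagging of exact steepest descent analyzed by Akaike [13], but here the steps are discrete and projected. Put $g=\nabla_x\theta=\nabla\Psi+A^Tr$. Let $v(z)$ be the norm of the vector with entries $r_i$ where $y_i>0$, and $(r_i)_+$ where $y_i=0$.

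**Lemma 1.** *Assume (9) and (10). Fix a compact convex subset $X$ of the open orthant and a number $\bar\theta$. There are $c_0,C>0$ such that the following holds for large $m$. If $z\in Z$, $x\in X$, $\theta(z)\le\bar\theta$ and $\|g(z)\|\ge c_0v(z)$, then the point $z^+=z+\Delta$ of Step 4 satisfies*

$$\|g(z^+)\|\ge c_0v(z^+),\qquad\|\Delta\|^2\le\frac Cm\big(\theta(z)-\theta(z^+)\big).$$

**Proof of Lemma 1.** Put $C_1=\beta^{-1}\sqrt{24K/(\beta\kappa)}$ and $c_0=\eta/(2C_1)$. If $g=0$, then $v(z)=0$ and $\Delta=0$. So assume $g\ne0$.

Consider a trial step $t\le1$ that either satisfies (3) or is at most $3/(\beta\kappa m)$. By (6) in the first case, and by $\|g\|=O(\sqrt m)$ in the second, $x$ moves by $O(m^{-1/2})$. Hence $\Delta_x=-tg$, and Proposition 1(c) applies on a neighborhood of $X$.

Put $v_t=\|\Delta_y\|/t$. Since $y+\Delta_y=(y+tr)_+$, we have

$$v_t\le v(z),\qquad tv_t^2\le r^T\Delta_y\le tv(z)^2.$$

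The remainder $Q=\theta(z+\Delta)-\theta(z)-\nabla\theta^T\Delta$ equals $\frac12\|A\Delta_x-\Delta_y\|^2+O(\|\Delta_x\|^2)$. For large $m$, therefore,

$$t^2\big(\tfrac18\kappa m\|g\|^2-\tfrac12v_t^2\big)\le Q\le t^2\big(2Km\|g\|^2+v_t^2\big).\tag{11}$$

Condition (3) reads $Q\le(1-\sigma)(t\|g\|^2+r^T\Delta_y)$.

Now let $t$ be the selected step. The left inequality in (11) gives $tm\le8(1+2/c_0^2)/\kappa$. With (5), this proves the second assertion. It also gives

$$g(z^+)=(I-tS)g+O(m^{-1/2})\|g\|,\qquad\|r(z^+)-r(z)\|=O(m^{-1/2})\|g\|.$$

If $y_i^+>0$, then $r_i=(\Delta_y)_i/t$. If $y_i^+=0$, then $r_i\le0$. Consequently,

$$v(z^+)\le v_t+O(m^{-1/2})\|g\|.$$

We distinguish two cases.

(I) Suppose $t\kappa m\ge3$. Then $\|(I-tS)g\|\ge2\|g\|$, while $c_0v_t\le\|g\|$. The first assertion follows for large $m$.

(II) Suppose $t\kappa m<3$. For large $m$, the step $t'=t/\beta$ is at most $1/4$ and was rejected. So its remainder exceeds $\frac12t'v_{t'}^2$, and (11) gives $v_{t'}^2\le8Kmt'\|g\|^2$. Since $\|\Delta_y\|$ is nondecreasing in the step, $v_t\le v_{t'}/\beta\le C_1\|g\|$. Thus $c_0v_t\le\frac\eta2\|g\|$, whereas $\|(I-tS)g\|\ge\eta\|g\|$ by (10). The first assertion follows again. □

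**Theorem 3.** *Fix $x_0>0$ and $\kappa,K,\eta>0$. There is $c>0$ such that the following holds for large $m$. Let (1) satisfy (9), with $\Psi(x_0)\ge\kappa$ and $y_0:=Ax_0+\hat q\ge0$. If (10) holds, then Method 1, started at $z_0=(x_0,y_0)$, rejects the LM step at $z_k$ and has*
$$\|F(z_k)\|>\gamma\|F(z_0)\|\qquad\text{for all }k\le cm^2.$$
*Without (10), the same holds for all $k\le cm$.*

No solvability or monotonicity is assumed here.

**Proof of Theorem 3.** Choose $\delta$, independently of $m$, so that the closed ball of radius $2\delta$ around $x_0$ lies in the open orthant and $\Psi>\gamma^2\Psi(x_0)=\gamma^2\theta(z_0)$ on it.

As long as $\|x_k-x_0\|\le\delta$, estimate (6) places the $x$-part of the LM trial point in this ball. Its merit value then exceeds $\gamma^2\theta(z_0)\ge\gamma^2\theta(z_k)$, so it is rejected.

Since $v(z_0)=0$, Lemma 1 applies inductively. By the Cauchy–Schwarz inequality, up to and including the first exit from the ball of radius $\delta$,

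$$\|z_k-z_0\|^2\le k\sum_{j<k}\|z_{j+1}-z_j\|^2\le Ck/m.$$

Also $\sqrt{\kappa m}\,\|x_k-x_0\|\le\|r(z_k)\|+\|y_k-y_0\|$. Hence

$$\|x_k-x_0\|\le C(m^{-1/2}+\sqrt k/m),$$

which is less than $\delta$ for $k\le cm^2$. Without (10), use (5) in place of Lemma 1. The term $\sqrt k/m$ then becomes $\sqrt{k/m}$. □

## 4. Examples

In this section, we show that the bounds of Theorem 1 are attained. We then examine the effect of rescaling.

**Example 1.** Let $n=1$, $M(\omega_i)=\mu_i$ and $q(\omega_i)=-\mu_i$, where the numbers $\mu_i\in[\frac12,\frac32]$ have mean one. Every scenario is strongly monotone, and the unique solution $x^*=1$ is nondegenerate. Here $S=\|\mu\|^2$, and (9) holds.

For every $m$, we can also arrange (10) with $\eta$ depending only on $\beta$. Indeed, take the $\mu_i$ in pairs $1\pm\epsilon$, with one extra entry $1$ if $m$ is odd. As $\epsilon$ runs over $[0,\frac12]$, the number $S$ covers $[m,7m/6]$.

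**Theorem 4.** *In Example 1, fix a sufficiently small $h_0>0$, and start at $x_0=1+h_0$, $y_0=h_0\mu$. Let $N$ be the first index with $\|F(z_N)\|\le m^{-1/2}$. As $m\to\infty$:*

*(a) If (10) holds with a fixed $\eta$, then $N\asymp m^2\ln m$.*

*(b) If all $\mu_i=1$, $\sigma=0.3$, $\beta=0.5$ and $m$ is a power of two, then $N\asymp m\ln m$. Moreover, the residual falls by any fixed factor within $O(m)$ iterations.*

Part (b) shows that (10) cannot be dropped from Theorem 3. For the same data with $m=3\cdot2^l$, part (a) applies with $\eta=1/4$.

**Proof of Theorem 4.** Put $\psi(h)=\Psi(1+h)$. We have $\psi(0)=\psi'(0)=0$, and $\psi''(h)\to\lambda^2+(1-\lambda)^2$ as $h\downarrow0$. Choose $h_0$ so that Theorem 1 applies and $0<c_2\le\psi''\le C_2$ on $(0,2h_0]$. On this interval, $\psi\asymp h^2$ and $\psi'\asymp h$. Fix $\vartheta>0$ with $\gamma^2(1+2\vartheta)<1$.

We claim that the first $N$ steps are gradient steps and that, for $k\le N$,

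$$y_k=u_k\mu,\qquad h_k,u_k\in(0,h_0],\qquad\theta(z_k)\le(1+2\vartheta)\psi(u_k).\tag{12}$$

This holds for $k=0$. Whenever (12) holds, $|h-u|=\|r\|/\sqrt S=O(u/\sqrt m)$. So $\psi(h)=(1+o(1))\psi(u)$ and $\theta\asymp u^2$.

Assume (12) for some $k<N$. Then $u\ge cm^{-1/2}$, and (6) gives $|d_x|=O(\sqrt{u/m})=o(u)$. The LM trial point has merit value at least $(1-o(1))\psi(u)>\gamma^2\theta$, so it is rejected.

The gradient step gives $u^+=u+t(h-u)\in(0,h_0]$. By (6), $h^+=(1+o(1))h$, and $\psi(h^+)\le\psi(h_0)$ forces $h^+\le h_0$. Moreover,

$$\psi(u^+)\ge(1-Ct/\sqrt m)\psi(u).$$

If $\theta\le(1+\vartheta)\psi(u)$, then (12) persists because $\theta^+\le\theta$. Otherwise $\|r\|^2=2(\theta-\psi(h))\ge c\theta$. Then (3) gives $\theta^+\le(1-ct)\theta$, and (12) again persists. The claim is proved.

(a) Write $\theta_k=\theta(z_k)$. Since $u_N=(1+o(1))u_{N-1}$, we have $u_N\asymp m^{-1/2}$ and $\theta_N\asymp1/m$. Lemma 1 and $S\ge m$ give

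$$\Big(\ln\frac{u_{k+1}}{u_k}\Big)^2\le\frac C{m^2}\,\frac{\theta_k-\theta_{k+1}}{\theta_k}\le\frac C{m^2}\ln\frac{\theta_k}{\theta_{k+1}}.$$

By the Cauchy–Schwarz inequality,

$$c\ln m\le\ln\frac{u_0}{u_N}\le\frac Cm\sqrt{N\ln m}.$$

Thus $N\ge cm^2\ln m$. The upper bound is Theorem 1(b).

(b) The same argument, with (5) in place of Lemma 1, gives $N\ge cm\ln m$. For the upper bound, we show that short and long steps alternate. Put

$$D=m(u-h),\qquad g=\psi'(h)-D,\qquad E=g-D/m.$$

Suppose $h-tg\in(0,2h_0]$, as holds for every accepted step. Then (3) and the update of $E$ take the form

$$t(mE^2+\psi''g^2)\le1.4\,(g^2+D^2/m),\qquad E^+=(1-t(m+1))E-t\psi''g,\tag{13}$$

where each $\psi''$ is evaluated at an intermediate point.

Put $C_3=3(1+C_2)$ and $c_1=1/(2C_3)$. Suppose that

$$c_1\le|E|/\psi'(h)\le2,\tag{14}$$

as is true at the start. Then $D=O(h)$ and $g=(1+o(1))E$. The test in (13) becomes $tm\le1.4+o(1)$, so $t=1/m$ is selected.

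After this step, (13) shows that $R=m|E^+|/\psi'(h^+)$ lies in $[(1+c_2/2)c_1,\,C_3]$. Hence $D^+=(1+o(1))\psi'(h^+)$ and $g^+=O(h/m)$. At the next iteration, (13) is therefore valid for all $t\le1$, and the test reads $tR^2\le1.4+o(1)$.

The selected step thus has $tR^2\le1.5$, and either $t=1$ or $tR^2\ge0.6$. In particular, $t\ge c$. By (13), the new value of $|E|/\psi'(h)$ is $(1+o(1))tR$. Since

$$\min\{1+c_2/2,\ 1.2\}\,c_1\le tR\le\sqrt{1.5},$$

condition (14) is restored. The second step lowers $\theta$ by at least $\sigma t(D^+)^2/m\ge c\theta/m$. So every two steps multiply $\theta$ by at most $1-c/m$, which proves (b). □

The second term in Theorem 1(b) is also attained, and no damping rule can guarantee an order above $p$.

**Proposition 3.** *Fix a problem from Example 1, and start at $x=1+h$, $y=0$, with $h<0$ small.*

*(a) For any damping parameters $\nu_k\ge0$, the iteration $z_{k+1}=P(z_k+d_k)$ satisfies $y_k=0$ and $|h_{k+1}|\ge c|h_k|^p$.*

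*(b) Method 1 satisfies $|h_{k+1}|\asymp|h_k|^s$. It needs $\ln\ln(1/\varepsilon)/\ln s+O(1)$ iterations to reach $\|F\|\le\varepsilon$.*

**Proof of Proposition 3.** Put $f(h)=\lambda\phi_p(1+h,h)$. For small $h<0$, the gap term and its derivative vanish, $f>0$ and $f'=-\lambda+o(1)$. By (2), $f'h-f\asymp|h|^p$. Formula (4) gives

$$h^+=\frac{f'(f'h-f)+\nu h}{f'^2+\nu+\nu S/(1+\nu)}\in(h,0).$$

The trial slack $\mu h^+/(1+\nu)$ is negative and is projected to zero. Moreover,

$$|h^+|\ge\min\Big\{\frac{f'h-f}{|f'|},\ \frac{|h|}{1+S}\Big\},$$

which proves (a). In Method 1, $\nu\asymp|h|$, so $|h^+|\asymp|h|^p+h^2$. These steps are accepted by Theorem 1(a), and (b) follows. □

**Example 2.** Let $n=2$, and in every scenario let

$$M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad q=\begin{pmatrix}1\\1\end{pmatrix}.$$

The unique solution $x^*=0$ is nondegenerate, and $S=mM^TM\succeq mI$.

**Proposition 4.** *Use Example 1 if $p<4/3$ and Example 2 if $p\ge4/3$. For large $m$, there are points $z\in U$ with $\|F(z)\|=O(m^{-a_p})$ and $\|F(P(z+d))\|>\|F(z)\|$. Thus the exponent $a_p$ in Theorem 1(a) cannot be lowered.*

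**Proof of Proposition 4.** Put $\epsilon=Rm^{-a_p}$, where $R$ is a large constant, and let $m\to\infty$. Take $h=\epsilon$ in Example 1 and $h=\epsilon(2,1)^T$ in Example 2. Choose $y$ so that $r=0$. Then $\nu\asymp\epsilon$, and (4) gives

$$h+d_x=(V^TV+\nu S')^{-1}(\nu S'h-V^T\rho),\qquad S'=I+\frac S{1+\nu}.$$

Here $\nu S'\to0$ and $V^TV\to(\lambda^2+(1-\lambda)^2)I$.

If $p<4/3$, then $m\epsilon^2=o(\epsilon^p)$, and (2) gives $h+d_x\le-c\epsilon^p$. The projected slack is nonnegative, so the new residual is at least $c\sqrt m\,\epsilon^p=cR^{p-1}\epsilon$.

If $p\ge4/3$, the ratio $\epsilon^s/(m\epsilon^2)$ tends to zero, except at $p=4/3$, where it equals $R^{-2/3}$. Since $M^TMh=\epsilon(6,-3)^T$, the second entry of $x+d_x$ is at most $-cm\epsilon^2$ when $R$ is large. The trial slack is positive, and $\|r(z+d)\|=\nu\|d_y\|=O(\sqrt m\,\epsilon^2)$. Projection therefore moves only $x$, and the new residual is at least $cm^{3/2}\epsilon^2=cR\epsilon$.

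In both cases, the new residual exceeds $\|F(z)\|\le C\epsilon$ for large $R$. □

**Remark 1.** At a regular solution, the dependence on $m$ can be removed. Replace $A$ and $\hat q$ in $r$ by $A/\sqrt m$ and $\hat q/\sqrt m$. Then $S\preceq KI$ and $\|w(x)_-\|\le\|r\|$, so the proof of Theorem 1 applies with every power of $m$ replaced by one. The bound becomes $O(1)+\ln\ln(1/\varepsilon)/\ln s$. The proofs of Theorem 2 and Proposition 3 are unaffected, so the order does not improve.

Without regularity, fixed weights do not remove $m$ from the rate of the LM steps.

**Example 3.** Let $n=2$, and let $m\ge4$ be even. Multiply the blocks of $A$ and $\hat q$ by arbitrary positive weights. Let the first row of $M(\omega_i)x+q(\omega_i)$ vanish in every scenario. Let the second row be

- $x_1-1$ in one scenario of least weight;
- $x_1+1$ in $m/2-1$ scenarios;
- $1-x_1$ in the other $m/2$ scenarios.

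Then $\bar M=0$, and $x^*=(1,0)$ is the unique solution. Start the iteration $z_{k+1}=P(z_k+d_k)$ at $x=(\frac12,0)$, $y=(Ax+\hat q)_+$, with any damping parameters $\nu_k>0$.

Let $W_0$ be the least squared weight and $W$ the sum of the other squared weights, and write $x_1=1+h$. By (4) and induction, $x_2$ and the exceptional slack remain zero. The other slacks equal their weighted rows evaluated at $x_1=1+u$, where $h,u\in[-\frac12,0)$ and

$$h^+=\frac{Wu+(1+\nu)h}{W_0+W+1+\nu},\qquad u^+=\frac{h^++\nu u}{1+\nu}.$$

Since $W_0\le(W_0+W)/m$, each step multiplies $\min\{|h|,|u|\}$ by at least $1-1/m$. Hence the error after $k$ steps is at least $\frac12(1-1/m)^k$.

## 5. Conclusions

We determined the worst-case local order, acceptance radius and iteration count of the method of [5] at regular solutions, for equally likely scenarios with bounded matrices. The order is $\min\{p,2\}$. Acceptance of the LM step is guaranteed only for residuals of order $m^{-a_p}$ or less, and reaching that level can take $\Theta(m^2\ln m)$ iterations. These results support taking $p\ge2$ in the final phase and dividing the scenario data in the slack equations by $\sqrt m$.

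Two questions remain open. We proved order $p$ for a set of starting points of density one, but not for almost every nearby point. We also proved the logarithmic factor in the lower bound only for Example 1.
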